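\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Stopping Intervals of One-dimensional Dynkin Games with State-Analytic Data Have Smooth Endpoints off a Discrete Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothness of the free boundaries of a finite horizon Dynkin game is usually either assumed or derived from some monotonicity of the value function, which a general terminal payoff destroys. We consider a nondegenerate one dimensional diffusion whose coefficients, together with the running payoff and two separated obstacles, are smooth in time and analytic in the state. We assume that at each time the rate at which a player loses by waiting is not everywhere positive and has only simple zeros. The terminal payoff is any continuous function between the obstacles. We prove that before maturity the time sections of the stopping regions are locally finite unions of intervals and points, and that outside a discrete subset of space-time every endpoint of a nondegenerate interval moves along a $C^\infty$ curve. In particular, if the two players stop on opposite half lines, the two outer free boundaries are $C^\infty$ except at finitely many times in each compact interval before maturity. When the continuation region is a bounded band, these curves are the optimal reflecting barriers of the associated singular control problem, whose HJB equation has a classical solution. Exceptional times do occur, even for Brownian motion with quadratic holding cost.
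\end{abstract}

\section{Introduction}

In many singular stochastic control problems the derivative of the value function with respect to the state is the value of an optimal stopping problem or of a zero-sum stopping game (Dynkin game), see, e.g., \cite{KS84}\cite{FT02}. The optimal policy then reflects the state at the free boundaries of the game. On a finite horizon these boundaries are curves, and their regularity is one of the basic questions of the theory.

Yang \cite{Yang14} developed this connection for a one dimensional diffusion with time inhomogeneous costs and a terminal cost that need not be convex. The main theorems of that paper give a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation under the hypothesis that the two free boundaries of the game are $C^1$. Its Section 6 leaves open the regularity of these boundaries for a general diffusion, general obstacles and a general terminal payoff. This is the problem that we address.

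Most known results rest on monotonicity. Friedman \cite{Fr75} treated one dimensional variational inequalities under structural conditions on the data, and particular double obstacle problems from finance are studied in \cite{DY09}\cite{HJO26}. De Angelis and Stabile \cite{DS19} gave sufficient conditions for a stopping boundary to be Lipschitz, and De Angelis and Lamberton \cite{DL24} showed in broad generality that a Lipschitz boundary is $C^1$. With a general terminal payoff the value need not be monotone in time or in the state, and stopping intervals can appear, merge and disappear.

Without monotonicity one has the local theory of the parabolic obstacle problem. Caffarelli, Petrosyan and Shahgholian \cite{CPS04} proved, for the heat operator, that the free boundary is smooth near points of low energy. Blanchet, Dolbeault and Monneau \cite{BDM06} classified the blow-ups in one dimension with variable coefficients, and showed that the time derivative of the solution is continuous at almost every time. Lindgren and Monneau \cite{LM15} showed that the singular points lie on certain manifolds. These results need little regularity of the data, but they do not prevent a boundary from being singular at uncountably many times. The finer estimates in \cite{FRS24}\cite{MR26} concern solutions that are monotone in time.

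The work closest to ours deals with the one dimensional supercooled Stefan problem. Delarue, Nadtochiy and Shkolnikov \cite{DNS22} used the zero set of the temperature gradient to control the solution after a blow-up. Munoz \cite{Mu25} proved that the singular times are locally finite, by showing that each of them uses up an oscillation which was present earlier. We borrow this principle. In those papers the equation is the heat equation and there is a single front, which moves in one direction. For a general diffusion and general payoffs, the derivatives of the solution satisfy equations with source terms. These terms can create oscillations, and it is not clear what should be counted.

In this paper we find a quantity to count when the data are smooth in time and analytic in the state. Under a transversality condition (Assumption \ref{A2}), and for every continuous terminal payoff between the obstacles, we show that outside a discrete set every endpoint of a nondegenerate stopping interval lies on a $C^\infty$ piece of the free boundary (Theorem \ref{main}). Boundaries of the kind considered in \cite{Yang14} are therefore $C^\infty$ except at finitely many times in each $[0,T']$, $T'<T$. We also show that the $C^1$ hypothesis of \cite{Yang14} can fail, even when the continuation region is a band at all times (Theorem \ref{example}). We do not claim that the points at which a stopping interval is reduced to a single point are finite in number; see Remark \ref{sharp}.

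The main new tool is a nonlinear change of the unknown which turns the source term of the obstacle problem into a constant and removes the zero order term. It is built from local solutions of the parabolic equation in the ill-posed direction of time. That such solutions exist for data holomorphic on a rhombus is familiar from the study of reachable states \cite{MRR16}\cite{ELT22}. In the new unknown, a modified second derivative solves a homogeneous equation. The number of intervals on which it is negative cannot increase with the time to maturity, in spite of the obstacle, and it drops at each exceptional point. This part uses the lap number technique of Matano \cite{Ma82} and the zero set theorem of Angenent \cite{An88}.

Section \ref{form} formulates the problem and the main theorem. Section \ref{local} contains the part of the analysis that holds for smooth data. The change of unknown is constructed in Section \ref{normal}, and the main theorem is proved in Section \ref{reg}. Section \ref{control} gives the application to singular control and the example.

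\section{Problem Formulation}\label{form}

All data are defined for $x\in\R$ and for $t$ in a bounded open interval $I\supset[0,T]$, so that $t=0$ needs no separate treatment. We put $\mathcal{O}=\{(t,x):t\in I,\ t<T\}$. Let
\[
dY_t=b(t,Y_t)dt+\sigma(t,Y_t)dB_t,\qquad Y_s=x,
\]
and let $d_t=\exp(-\int_s^tr(t',Y_{t'})dt')$ be the discount factor. A maximizer chooses a stopping time $\tau_1\in[s,T]$, a minimizer chooses a stopping time $\tau_2\in[s,T]$, and with $\tau=\tau_1\wedge\tau_2$ the payoff is
\begin{align*}
J_{(s,x)}(\tau_1,\tau_2)=E_{(s,x)}\Big\{&\int_s^{\tau}d_t\,h(t,Y_t)dt-1_{(\tau_1=\tau<T)}d_\tau f_1(\tau,Y_\tau)\\
&+1_{(\tau_2<\tau_1)}d_\tau f_2(\tau,Y_\tau)+1_{(\tau=T)}d_T\,g(Y_T)\Big\}.
\end{align*}
We call a function of $(t,x)$ \emph{state-analytic} if near each point it is the restriction of a $C^\infty$ function of $(t,z)\in\R\times\mathbb{C}$ which is holomorphic in $z$. Real analytic functions of $(t,x)$ are state-analytic, and so are $C^\infty$ functions of $t$ alone.

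\begin{assumption}\label{A1}
The functions $b,\sigma,r,h,f_1,f_2$ are state-analytic. Uniformly in $t$, the functions $b,\sigma$ are Lipschitz in $x$ and $b,h$ have polynomial growth. The functions $\sigma,r,f_1,f_2$ are bounded, $\inf\sigma>0$, and $f_1+f_2>0$. The function $g$ is continuous and $-f_1(T,\cdot)\leqslant g\leqslant f_2(T,\cdot)$.
\end{assumption}

Define
\[
\mathcal{L}=\frac{\partial}{\partial t}+\frac12\sigma^2\frac{\partial^2}{\partial x^2}+b\frac{\partial}{\partial x}-r,\qquad
\kappa_1=\mathcal{L}f_1-h,\qquad\kappa_2=\mathcal{L}f_2+h.
\]
Thus $\kappa_i$ is the rate at which player $i$ loses by postponing the decision to stop.

\begin{assumption}\label{A2}
For $i=1,2$ and each $t$, the function $\kappa_i(t,\cdot)$ is not everywhere positive, and all its zeros are simple.
\end{assumption}

In \cite{Yang14} each $\kappa_i(t,\cdot)$ is strictly monotone and has one zero. We allow any number of zeros but require them to be transversal.

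The following theorem is classical, see \cite[Chapter 3]{BL82}, \cite[Chapter 16]{Fr76} and \cite{St11}. Its Sobolev regularity statement is local, and is obtained by stopping the game at the exit from a bounded rectangle. Here $W^{1,2}_p$ refers to one derivative in $t$ and two in $x$.

\begin{theorem}\label{known}
Under Assumption \ref{A1} the game has a value $V=\inf_{\tau_2}\sup_{\tau_1}J=\sup_{\tau_1}\inf_{\tau_2}J$. It is continuous up to $t=T$, belongs to $W^{1,2}_{p,loc}(\mathcal{O})$ for all $p<\infty$, and satisfies $-f_1\leqslant V\leqslant f_2$, $V(T,\cdot)=g$, and
\[
\mathcal{L}V+h\leqslant0\ \text{ a.e. in }\{V<f_2\},\qquad\mathcal{L}V+h\geqslant0\ \text{ a.e. in }\{V>-f_1\}.
\]
\end{theorem}

In particular $V_x$ is continuous in $\mathcal{O}$. The stopping regions $E_1=\{V=-f_1\}$ and $E_2=\{V=f_2\}$ are disjoint and relatively closed in $\mathcal{O}$. The free boundaries are $\Gamma_i=\mathcal{O}\cap\partial E_i$. We call a point of $\Gamma_i$
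\begin{itemize}
\item a \emph{regular point} if near it $E_i=\{x\leqslant\gamma(t)\}$ or $E_i=\{x\geqslant\gamma(t)\}$ for a $C^\infty$ function $\gamma$;
\item a \emph{pinch point} if it is isolated in its time section of $E_i$, and in some rectangle around it every time section of $E_i$ is an interval, a point or empty.
\end{itemize}
A pinch point is thus a point where a single stopping interval opens, closes or has length zero.

\begin{theorem}\label{main}
Under Assumptions \ref{A1} and \ref{A2} there is a set $\Sigma\subset\Gamma_1\cup\Gamma_2$, with no accumulation point in $\mathcal{O}$, such that the following statements hold.
\begin{enumerate}
\item Every point of $\Gamma_i\setminus\Sigma$ is a regular point or a pinch point. In particular, an endpoint of a nondegenerate component of a time section of $E_i$ is regular unless it belongs to $\Sigma$.
\item For all $T'<T$ and $L>0$, the number of components of $\{x\in[-L,L]:(t,x)\in E_i\}$ is bounded for $t\in[0,T']$.
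\item $V_t$ exists and is continuous on the complement of a countable subset of $\mathcal{O}$.
\item Let $T'<T$, and suppose that $[0,T']\times(-\infty,-L]\subset E_1$ and $[0,T']\times[L,\infty)\subset E_2$ for some $L$. Then the outer boundaries
\[
\tilde a(t)=\sup\{x:\{t\}\times(-\infty,x]\subset E_1\},\qquad\tilde b(t)=\inf\{x:\{t\}\times[x,\infty)\subset E_2\}
\]
are $C^\infty$ on $[0,T']$ outside a finite set of times.
\end{enumerate}
\end{theorem}

The situation of the last statement is the one considered in \cite{Yang14}. In the proofs we use freely the maximum principles, the weak Harnack inequality, and the $W^{1,2}_p$ and Schauder estimates for linear parabolic equations, all of which can be found in \cite{Li96}.

\section{Local Analysis of the Dynkin Game}\label{local}

Put $u_1=V+f_1$ and $u_2=f_2-V$. The derivatives of $u_i$ vanish a.e. on $E_i$, so in a neighborhood of $E_i$ Theorem \ref{known} gives
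\begin{equation}\label{ui}
u_i\geqslant0,\qquad\mathcal{L}u_i=\kappa_i1_{(u_i>0)}\leqslant\kappa_i\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{kpos}
$\kappa_i>0$ on $E_i$.
\end{lemma}
\begin{proof}
Let $z_0\in E_i$. If $\kappa_i(z_0)<0$, the strong maximum principle makes $u_i$ vanish on an open set where $\kappa_i<0$, which contradicts (\ref{ui}). Suppose that $\kappa_i(z_0)=0$. By Assumption \ref{A2} the set $\{\kappa_i<0\}$ is, near $z_0$, one side of a smooth graph over the $t$ axis. There $u_i>0$, by the first case, and $\mathcal{L}u_i<0$. Hopf's lemma gives $\partial_xu_i(z_0)\neq0$, which is impossible at a minimum.
\end{proof}

Near a point of $E_i$ we reverse time and take $\int^x\sqrt2\,\sigma(t,y)^{-1}dy$ as the space variable. If $\hat b$ is the resulting drift, multiplication of $u_i$ by $\exp(\frac12\int^x\hat b)$ removes it. These operations preserve state-analyticity and time sections, and they turn (\ref{ui}) into
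\begin{equation}\label{op}
u\geqslant0,\qquad u_t-u_{xx}=qu-f1_{(u>0)},\qquad f>0,
\end{equation}
in an open rectangle, with $u\in W^{1,2}_{p,loc}$ for all $p<\infty$. \emph{From here until the proof of Theorem \ref{main} we study (\ref{op}), so that $t$ increases away from maturity.} In this section $q$ and $f$ only need to be $C^\infty$. Much of what follows is contained in \cite{CPS04}\cite{BDM06}. We give direct proofs of the statements that we need.

Write $\Omega=\{u>0\}$, $\Lambda=\{u=0\}$, and let $\Gamma$ be their common boundary in the rectangle. Time sections are denoted by $\Omega_t,\Lambda_t$, and $Q_\rho(z_0)=\{|t-t_0|<\rho^2,\ |x-x_0|<\rho\}$ for $z_0=(t_0,x_0)$. The function $u$ is smooth in $\Omega$, and $u_x=0$ on $\Lambda$.

\begin{lemma}\label{bounded}
The functions $u_t,u_{xx}$ are locally bounded, and locally $(\partial_t-\partial_{xx})(u_t)^\pm\leqslant C$ in the sense of distributions.
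\end{lemma}
\begin{proof}
Let $d=(u(t+\epsilon,x)-u(t,x))/\epsilon$ with $\epsilon>0$. Where $d>0$ we have $u(t+\epsilon,x)>0$, and where $d<0$ we have $u(t,x)>0$. Hence (\ref{op}) and Kato's inequality give $(\partial_t-\partial_{xx})d^\pm\leqslant C(d^\pm+1)$. These subsolutions are bounded in $L^2_{loc}$, and therefore locally bounded, uniformly in $\epsilon$. Let $\epsilon\to0$, and use (\ref{op}) to bound $u_{xx}$.
\end{proof}

It follows that $u_x$ is locally Lipschitz in $x$ and $\frac12$-H\"older in $t$. For $z_0\in\Gamma$ define
\[
m(z_0)=\frac1{f(z_0)}\limsup_{\Omega\ni z\to z_0}(u_t)^-(z),\qquad
u_\rho(t,x)=\frac{u(t_0+\rho^2t,x_0+\rho x)}{\rho^2f(z_0)}.
\]

\begin{lemma}\label{blow}
Let $z_0\in\Gamma$ and $m=m(z_0)$. Then $0\leqslant m\leqslant1$ and
\begin{equation}\label{liminf}
\lim_{\Omega\ni z\to z_0}(u_t)^+(z)=0,\qquad\liminf_{\Omega\ni z\to z_0}u_{xx}(z)=(1-m)f(z_0).
\end{equation}
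If $m>0$, then $u_\rho\to-mt+\frac12(1-m)x^2$ as $\rho\to0$, locally uniformly in $\{t\leqslant0\}$ and with all derivatives in $\{t<0\}$.
\end{lemma}
\begin{proof}
Fix a sign, and put $v_\rho=(\partial_tu_\rho)^\pm$ and $m_\pm=\limsup_{\Omega\ni z\to z_0}(u_t)^\pm/f(z_0)$. For $L>1$, the essential supremum $M_\rho$ of $v_\rho$ over $Q_L(0)$ tends to $m_\pm$. By Lemma \ref{bounded} the function $M_\rho-v_\rho+C\rho^2(t+L^2)$ is nonnegative and supercaloric in $Q_L(0)$. Its essential infimum over any fixed $Q_\delta(0)$ tends to zero. By the weak Harnack inequality it tends to zero in $L^1$ on compact subsets of $Q_L(0)\cap\{t<0\}$. Hence $v_\rho\to m_\pm$ in $L^1_{loc}(\{t<0\})$.

By Lemma \ref{bounded}, $u_\rho$ and $\partial_xu_\rho$ converge locally uniformly along subsequences. Any limit $u_*$ is nonnegative and satisfies $u_*(0,0)=\partial_xu_*(0,0)=0$. If $m_\pm>0$, then $\partial_tu_*=\pm m_\pm$ for $t<0$. For the plus sign this gives $u_*(-1,0)<0$, so $m_+=0$. For the minus sign it gives $u_*=u_*(0,x)-mt>0$ for $t<0$. Then the convergence is smooth there and $\partial_tu_*-\partial_{xx}u_*=-1$. This identifies $u_*$, and $u_*\geqslant0$ forces $m\leqslant1$. Finally, (\ref{liminf}) follows from $u_{xx}=f+u_t-qu$ in $\Omega$.
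\end{proof}

We define the set of \emph{exceptional points} by
\[
\Sigma=\{z\in\Gamma:m(z)=1\}.
\]
It is relatively closed because $m$ is upper semicontinuous.

\begin{proposition}\label{good}
Every $z_0\in\Gamma\setminus\Sigma$ is a regular point or a pinch point. If moreover $m(z_0)>0$, then $z_0$ is the only point of $\Lambda\cap\{t\leqslant t_0\}$ in some neighborhood of $z_0$.
\end{proposition}
\begin{proof}
By (\ref{liminf}) there are $c>0$ and a rectangle $R$ around $z_0$, disjoint from $\Sigma$, such that $u_{xx}\geqslant c$ in $R\cap\Omega$. So $u(t,\cdot)$ is convex in $R$, and the time sections of $\Lambda\cap R$ are connected.

Suppose that $m(z_0)>0$. For $t<t_0$ close to $t_0$, Lemma \ref{blow} shows that $u(t,x)>0$ when $|x-x_0|\leqslant\sqrt{t_0-t}$, and that $\pm u_x>0$ at $x_0\pm\sqrt{t_0-t}$. By convexity $u(t,\cdot)>0$ in $R$. The same lemma shows that $x_0$ is an isolated zero of $u(t_0,\cdot)$. This proves the second assertion.

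Next, let $z_1\in R$ be such that $u(t_1,\cdot)=0$ near $x_1$. We claim that $z_1\notin\Gamma$. Otherwise $m(z_1)=0$ by the second assertion, so $u_t\to0$ at $z_1$ and $u=o(\rho^2)$ in $Q_\rho(z_1)$. But $Q_{\rho/2}(z_1)$ contains a point of $\Omega$. Moving from it by $\rho/2$ in a space direction in which $u$ does not decrease, we reach a point where $u\geqslant c\rho^2/8$. This is a contradiction.

If $x_0$ is isolated in $\Lambda_{t_0}$, then $z_0$ is a pinch point. Otherwise, by the claim, $x_0$ is an endpoint, say the right one, of a nondegenerate interval of $\Lambda_{t_0}$, and the points just to its left are interior to $\Lambda$. By convexity $\Lambda=\{x\leqslant\gamma(t)\}$ in a smaller rectangle. The claim, applied at each time, shows that $\gamma$ is continuous. By the second assertion $m=0$ on the graph of $\gamma$, so $u_t$ is continuous and vanishes there. It remains to show that $\gamma$ is smooth.

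To the right of $\gamma$ we have $u_x>0$ and $u_x^2\geqslant2cu$. Since $u_x\leqslant C\rho$ in $Q_\rho(z_0)$, we get $u\leqslant K\rho u_x$ there, with $K$ independent of $\rho$. Put $c_0=f(z_0)/6$ and $\psi=K\rho u_x-u\pm\rho^2u_t$. For small $\rho$ we have $\psi\geqslant-c_0\rho^2/4$ in $Q_\rho(z_0)$, $\psi=0$ on $\Gamma$, and $\psi_t-\psi_{xx}=f+O(\rho)\geqslant3c_0$ in $\Omega\cap Q_\rho(z_0)$. For $z_1\in\Omega\cap Q_{\rho/2}(z_0)$, the function
\[
\psi+c_0\big((x-x_1)^2+t_1-t\big)
\]
is supercaloric in $\Omega\cap Q_{\rho/2}(z_1)\cap\{t\leqslant t_1\}$ and nonnegative on the parabolic boundary of this set. Hence $\psi(z_1)\geqslant0$. Thus $|u_t|\leqslant Ku_x/\rho$ near $z_0$. The level curves of $u$ are then uniformly Lipschitz, and so is $\gamma$.

We finish with the classical bootstrap \cite{Sc76}. In the variables $(t,\xi)$, $\xi=x-\gamma(t)>0$, both $u$ and $u_t$ solve linear equations with the bounded drift $\gamma'(t)$ and zero boundary values. By the boundary $W^{1,2}_p$ estimate, $u_{xt}$ is H\"older continuous up to $\Gamma$. Also $u_{xx}$ is continuous up to $\Gamma$, with boundary value $f$. The level curves of $u_x$ have slope $-u_{xt}/u_{xx}$ and converge to $\gamma$, so
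\[
\gamma'(t)=-\frac{u_{xt}(t,\gamma(t)+)}{f(t,\gamma(t))}.
\]
Thus $\gamma'$ is H\"older continuous. If $\gamma'\in C^\alpha$ with $2\alpha$ not an integer, the Schauder estimates for $u$ and $u_t$ and this formula give $\gamma'\in C^{\alpha+1/2}$. Hence $\gamma\in C^\infty$.
\end{proof}

\begin{lemma}\label{null}
The projection of $\Sigma$ on the $t$ axis has Lebesgue measure zero.
\end{lemma}
\begin{proof}
Let $\Sigma_n$ be the set of $(t,x)\in\Sigma$ such that $u(t',x')>0$ whenever $0<t-t'<1/n$ and $|x-x'|^2\leqslant t-t'$. By Lemma \ref{blow} these sets cover $\Sigma$. Two points of $\Sigma_n$ in a time interval of length less than $1/n$ satisfy $|t-t'|\leqslant|x-x'|^2$. If we divide a space interval of length $L$ into $j$ equal parts, the times of such points are covered by $j$ intervals of length $L^2/j^2$. Let $j\to\infty$.
\end{proof}

\section{A Normal Form for State-Analytic Data}\label{normal}

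From now on $q$ and $f$ are state-analytic. If $q=0$ and $f=1$, the functions $c-t$ solve the equation of the continuation region, and each of them reaches the obstacle at a single time $c$, simultaneously for all $x$. We construct such a family in general, and use its parameter as the new unknown.

\begin{lemma}\label{family}
Given $z_0=(t_0,x_0)$, there are $\delta>0$ and a function $U(c,t,x)$, smooth on the set $\{t_0-\delta<t\leqslant c<t_0+\delta,\ |x-x_0|<\delta\}$, such that
\[
U_t-U_{xx}=qU-f,\qquad U(t,t,x)=0,\qquad U_c(t,t,x)=f(t,x).
\]
\end{lemma}
\begin{proof}
Take $z_0=0$. Let $\mathcal{D}=\{z\in\mathbb{C}:2|\mathrm{Re}\,z|+|\mathrm{Im}\,z|<\rho\}$, with $\rho$ so small that, for small $|t|$, the extensions of $q,f$ are defined near $\overline{\mathcal{D}}$. For a bounded holomorphic function $\phi$ on $\mathcal{D}$ put $\mathcal{K}_0\phi=\phi$ and
\[
\mathcal{K}_\tau\phi(z)=\frac1{i\sqrt{4\pi\tau}}\int_{-i\rho}^{i\rho}e^{(\xi-z)^2/4\tau}\phi(\xi)\,d\xi,\qquad\tau>0.
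\]
This function is holomorphic in $z$ and satisfies $\partial_\tau\mathcal{K}_\tau\phi=-\partial_{zz}\mathcal{K}_\tau\phi$. For $z\in\mathcal{D}$, deform the contour into the two segments joining $z$ to $\pm i\rho$. On them $|\mathrm{Re}(\xi-z)|\leqslant\frac12|\mathrm{Im}(\xi-z)|$, so $\mathrm{Re}\,[(\xi-z)^2]\leqslant-\frac35|\xi-z|^2$. Therefore
\[
\sup_{\mathcal{D}}|\mathcal{K}_\tau\phi|\leqslant\sqrt{5/3}\,\sup_{\mathcal{D}}|\phi|.
\]
On the imaginary axis $\mathcal{K}_\tau$ is convolution with the usual heat kernel. So $\mathcal{K}_\tau\phi\to\phi$ there as $\tau\to0$, and by Vitali's theorem the convergence is locally uniform in $\mathcal{D}$.

Consider the Banach space of bounded continuous functions on $[0,2\delta]\times\mathcal{D}$ that are holomorphic in $z$. For small $\delta$ and $|c|<\delta$, the equation
\[
\Upsilon(\tau)=\mathcal{K}_\tau f(c,\cdot)-\int_0^\tau\mathcal{K}_{\tau-\tau'}\big[q(c-\tau',\cdot)\Upsilon(\tau')\big]d\tau'
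\]
is solved in this space by a Neumann series. The first term and the integral operator depend smoothly on $c$ in norm, hence so does the solution $\Upsilon(c;\tau,z)$. By Cauchy's estimates all derivatives $\partial_c^j\partial_z^k\Upsilon$ are continuous up to $\tau=0$. The same estimates justify Duhamel's formula, which gives $\Upsilon_\tau=-\Upsilon_{zz}-q(c-\tau,z)\Upsilon$. So $\Upsilon$ is smooth in all its variables up to $\tau=0$.

For real $x$ and $t\leqslant c$ put $Z(c,t,x)=\mathrm{Re}\,\Upsilon(c;c-t,x)$. Then $Z_t=Z_{xx}+qZ$ and $Z(t,t,x)=f(t,x)$. The function $U(c,t,x)=\int_t^cZ(c',t,x)dc'$ has the required properties.
\end{proof}

\begin{proposition}\label{nf}
In a rectangle around any $z_0\in\Lambda$, the relation $u(t,x)=U(\theta(t,x),t,x)$ defines a function $\theta\in W^{1,2}_\infty$ such that
\begin{equation}\label{theta}
\theta\geqslant t,\qquad\{\theta=t\}=\Lambda,\qquad\theta_t-\theta_{xx}-\beta\theta_x=1_\Lambda\quad\text{a.e.},
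\end{equation}
where $\beta$ is a smooth function of $(t,x,u,u_x)$. Moreover $\theta_x=0$ on $\Lambda$, and in $\Omega$
\begin{equation}\label{thxx}
\theta_{xx}=u_{xx}/f+O(u+|u_x|).
\end{equation}
\end{proposition}
\begin{proof}
After reducing $\delta$, the derivative $U_c$ lies between two positive constants. Since $u$ is small near $z_0$, the relation can be solved as $\theta=\Theta(t,x,u)$. Here $\Theta$ is smooth and increasing in $u\geqslant0$, with $\Theta(t,x,0)=t$ and $\Theta_u(t,x,0)=1/f$. This gives all the assertions except the equation. In $\Omega$ the chain rule and Lemma \ref{family} give
\[
0=u_t-u_{xx}-qu+f=U_c(\theta_t-\theta_{xx})-2U_{cx}\theta_x-U_{cc}\theta_x^2.
\]
So the equation holds there with $\beta=(2U_{cx}+U_{cc}\theta_x)/U_c$. Almost everywhere on $\Lambda$ we have $\theta_t=1$ and $\theta_x=\theta_{xx}=0$.
\end{proof}

The function $u=(-t)^+$ solves (\ref{op}) with $q=0$, $f=1$, and its whole free boundary $\{t=0\}$ is exceptional. We call a nondegenerate segment in a line $\{t=t_0\}$ \emph{horizontal}. The next proposition will allow us to exclude such segments. Its proof uses Poon's frequency function \cite{Po96}, with the contact term handled by its sign as in \cite{FRS24}.

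\begin{proposition}\label{horiz}
Fix $t_0$. Let $F$ be the set of $x$ such that, in some neighborhood of $(t_0,x)$, we have $u>0$ for $t<t_0$ and $u=0$ for $t=t_0$. Then $F$ is open and relatively closed. If $\Gamma$ contains a horizontal segment at time $t_0$, then $F$ is not empty.
\end{proposition}
\begin{proof}
Take $t_0=0$ and write $\tau=-t$. The interior points of a horizontal segment of $\Gamma$ lie in $\Sigma$, by Proposition \ref{good}. By Lemma \ref{blow} they are covered by the closed sets
\[
\{x:u(-\tau,x)\geqslant\tfrac12f(0,x)\tau\ \text{ for }0<\tau\leqslant1/n\}.
\]
By Baire's theorem one of these sets contains an open subinterval of the segment, and this subinterval lies in $F$.

Clearly $F$ is open. Let $x_0$ be in its closure, and choose $\rho$ so that Proposition \ref{nf} holds for $|x-x_0|\leqslant3\rho$ and small $|t|$. Choose a point of $F$ at distance less than $\rho/5$ from $x_0$, and translate it to $x=0$. We shall show that $(-\rho/5,\rho/5)\subset F$.

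For $t<0$ near the origin, $u-U(0,t,x)$ is a bounded solution of a homogeneous linear equation with smooth coefficients. It is therefore smooth up to $t=0$. It vanishes at $t=0$, and by the equation so do all its derivatives. Since it equals $U(\theta,t,x)-U(0,t,x)$, it is comparable to $\theta$. Hence $\theta=O(\tau^k)$ for every $k$, uniformly for $x$ in a neighborhood of $0$.

Let $\eta(x)$ be a smooth cutoff function, equal to $1$ for $|x|\leqslant\rho$ and to $0$ for $|x|\geqslant2\rho$. Put
\[
\tau=e^{-s},\qquad x=y\sqrt\tau,\qquad\Phi(s,y)=\eta\theta/\tau,\qquad\omega(s)=\exp(-\lambda e^s),\quad\lambda=\rho^2/8.
\]
Norms and scalar products are taken in $L^2(e^{-y^2/4}dy)$. By the previous paragraph,
\begin{equation}\label{flat}
M(s):=\|\Phi\|^2=O(e^{-ks})\quad\text{for every }k.
\end{equation}
Let $\chi$ be the indicator function of $\Lambda\cap\{|x|<\rho\}$. Where $\chi=1$ we have $\Phi=-1$, and hence $\Phi_s=0$ a.e. Equation (\ref{theta}) becomes
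\[
\Phi_s=\Psi+\mathcal{R},\qquad\Psi=\Phi_{yy}-\tfrac y2\Phi_y+\Phi+\chi,\qquad\|\mathcal{R}\|\leqslant C\sqrt\tau\,\|\Phi_y\|+C\omega.
\]
Indeed, $\mathcal{R}$ is the sum of $\sqrt\tau\beta\Phi_y$ and of a bounded function supported in $\{|x|\geqslant\rho\}$. Let $D=\|\Phi_y\|^2-M$ and $K=\|\chi\|^2$, so that $0\leqslant K\leqslant M$. The functions $M,D$ are locally absolutely continuous, and integration by parts gives
\[
\langle\Psi,\Phi\rangle=-D-K,\qquad\tfrac12M'=\langle\Phi,\Psi+\mathcal{R}\rangle,\qquad\tfrac12D'=-\langle\Psi,\Psi+\mathcal{R}\rangle.
\]
In the last identity we used $\chi\Phi_s=0$. Where $M>0$ put $N=D/M\geqslant-1$ and $\Xi=\Psi+N\Phi$. Then $\langle\Xi,\Phi\rangle=-K$ and
\[
\tfrac12MN'=-\langle\Xi,\Psi+\mathcal{R}\rangle=-\|\Xi\|^2-NK-\langle\Xi,\mathcal{R}\rangle\leqslant\tfrac14\|\mathcal{R}\|^2-NK.
\]
Let $n=1+N^+$. On the set $\{M>\omega\}$ we have $\|\mathcal{R}\|^2\leqslant C\tau nM$. So on this set, for large $s$,
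\begin{equation}\label{freq}
n'\leqslant Ce^{-s}n,\qquad-3n-C\leqslant(\log M)'\leqslant-n+C.
\end{equation}

We claim that $M\leqslant\omega^{1/10}$ for all large $s$. Suppose that $M(s_*)>\omega(s_*)^{1/10}$ with $s_*$ large. Let $s_1$ be the smallest number in $[s_*-1,s_*)$ such that $M>\omega$ on $(s_1,s_*]$. If $M(s_1)=\omega(s_1)$, then $M(s_1)\leqslant\omega(s_*)^{1/e}<M(s_*)$, so by (\ref{freq}) we have $n\leqslant C$ somewhere in $(s_1,s_*)$. Otherwise $s_1=s_*-1$. Since $M(s_1)\leqslant1$, we then get $\int_{s_1}^{s_*}n\,ds\leqslant C+\lambda e^{s_*}/10$. In both cases $n\leqslant C+\lambda e^{s_*}/10$ at some point of $(s_1,s_*)$. By the first inequality in (\ref{freq}), $n\leqslant\lambda e^{s_*}/5$ from that point on, as long as $M>\omega$. For such $s\geqslant s_*$,
\[
(\log M)'\geqslant-\tfrac35\lambda e^{s_*}-C>-\lambda e^{s_*}\geqslant(\log\omega)'.
\]
So $M>\omega$ for all $s\geqslant s_*$, and $M$ decays at most exponentially. This contradicts (\ref{flat}) and proves the claim.

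Thus $M\leqslant e^{-\rho^2/(80\tau)}$, while the weight is at least $e^{-\rho^2/(100\tau)}$ for $|x|\leqslant\rho/5$. Therefore $\int_{|x|\leqslant\rho/5}\theta(-\tau,x)^2dx\leqslant e^{-\rho^2/(400\tau)}$. Since $\theta$ is Lipschitz in $x$, it follows that $\theta(-\tau,x)=o(\tau)$ uniformly for $|x|\leqslant\rho/5$. On this interval we conclude that $\theta>t$ for small $t<0$, and that $\theta(0,\cdot)=0$. Hence $(-\rho/5,\rho/5)\subset F$.
\end{proof}

\section{Regularity of the Free Boundaries}\label{reg}

In this section, up to and including Theorem \ref{discrete}, we assume that $\Gamma$ contains no horizontal segment. We work in a small rectangle around a point $z_0\in\Gamma$.

By (\ref{theta}), the function $\theta_x$ solves in $\Omega$ the homogeneous equation
\begin{equation}\label{lin}
\phi_t=\phi_{xx}+\beta\phi_x+\beta_x\phi.
\end{equation}
The coefficients $\beta,\beta_x$ are bounded in the whole rectangle and smooth in $\Omega$. Extend $\beta$ to all $x$ with a cutoff function, and let $\phi_0,\phi_1\in W^{1,2}_{p,loc}$ solve the Cauchy problem for (\ref{lin}) with the data $1$ and $x$ at time $t_0-\delta$. For $|t-t_0|\leqslant\delta$ they differ from their data by $O(\sqrt\delta)$ in the $C^1$ norm with respect to $x$. So for small $\delta$, in a smaller rectangle around $z_0$, we have $\phi_0>0$ and $\ell_x>0$, where $\ell=\phi_1/\phi_0$. Define
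\[
\zeta=\theta_x/\phi_0,\qquad w=1/(\phi_0\ell_x),\qquad P=\zeta_x/\ell_x.
\]
The function $w$ is continuous and positive. The function $\zeta$ is continuous, Lipschitz in $x$, and zero on $\Lambda$. The function $P$ is considered only in $\Omega$, where it is smooth.

Both $\zeta$ and $\ell$ solve
\begin{equation}\label{zeta}
\psi_t=\psi_{xx}+(\beta+2\phi_{0,x}/\phi_0)\psi_x,
\end{equation}
the first in $\Omega$ and the second everywhere. The drift is H\"older continuous, so $\ell_t$ and $\ell_{xx}$ are H\"older continuous. Differentiating (\ref{zeta}) for $\zeta$ and substituting $\zeta_x=P\ell_x$, we find
\begin{equation}\label{Peq}
P_t=P_{xx}+\hat\beta P_x\quad\text{in }\Omega,\qquad\hat\beta=(\ell_{xx}+\ell_t)/\ell_x.
\end{equation}
Since $P=w(\theta_{xx}-\theta_x\phi_{0,x}/\phi_0)$, formula (\ref{thxx}) and Lemma \ref{blow} give, for $z=(t,x)\in\Gamma$,
\begin{equation}\label{Pbd}
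\liminf_{\Omega\ni z'\to z}P(z')=w(z)(1-m(z)),\qquad
\lim_{t'\uparrow t}P(t',x)=w(z)(1-m(z))\ \text{ if }m(z)>0.
\end{equation}
We call a point of $\Omega$ \emph{positive} or \emph{negative} according to the sign of $P$.

\begin{lemma}\label{between}
Between a point of $\Lambda_t$ and a point of $\Omega_t$ there is a positive point.
\end{lemma}
\begin{proof}
Otherwise $\zeta(t,\cdot)$ is nonincreasing between them, since $\zeta_x=0$ a.e. on $\Lambda_t$. It vanishes at the point of $\Lambda_t$, so $\theta$ does not increase as we move away from that point. Then $\theta\leqslant t$ at the point of $\Omega_t$, a contradiction.
\end{proof}

A \emph{window} is a rectangle $J\times[x_-,x_+]$, with $J$ an open interval, such that each of the sides $J\times\{x_\pm\}$ either consists of positive points or lies in the interior of $\Lambda$. Every point $(t,x)\in\Gamma$ is interior to arbitrarily small windows. Indeed, if $(x,x+\epsilon)$ meets $\Omega_t$, it contains a positive point by Lemma \ref{between}. If it does not, it contains an interior point of $\Lambda$, because $\Gamma$ has no horizontal segment. Both conditions are open, and the same reasoning applies on the left.

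Given a window, let $\nu(t)$, $t\in J$, be the supremum of the integers $n\geqslant0$ for which $\{t\}\times[x_-,x_+]$ contains $n$ negative points with a positive point between any two of them.

\begin{lemma}\label{mono}
The function $\nu$ is nonincreasing.
\end{lemma}
\begin{proof}
For $n\geqslant1$ and $x_-\leqslant x_1\leqslant x_1'\leqslant\dots\leqslant x_n\leqslant x_n'\leqslant x_+$, consider the smallest of the numbers
\[
\zeta(t,x_j)-\zeta(t,x_j')\quad(1\leqslant j\leqslant n),\qquad\zeta(t,x_{j+1})-\zeta(t,x_j')\quad(1\leqslant j<n).
\]
Let $F_n(t)$ be its maximum over all such choices of points. This is a continuous function of $t$.

We have $F_n(t)>0$ if and only if $\nu(t)\geqslant n$. If $F_n(t)>0$, the required points exist because $\zeta(t,\cdot)$ is Lipschitz and $\zeta_x=0$ a.e. on $\Lambda_t$. Conversely, let $\xi_1<\eta_1<\dots<\eta_{n-1}<\xi_n$ with $\xi_j$ negative and $\eta_j$ positive, and put $\eta_0=x_-$, $\eta_n=x_+$. Take for $x_j$ a maximum point of $\zeta(t,\cdot)$ on $[\eta_{j-1},\xi_j]$, and for $x_j'$ a minimum point on $[\xi_j,\eta_j]$. Then all the differences are positive.

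Suppose that $F_n(t)>0$. Among the optimal choices take one that maximizes the sum $\sum_j(\zeta(t,x_j)-\zeta(t,x_j'))$. Put $x_0'=x_-$ and $x_{n+1}=x_+$. Then $x_j$ maximizes $\zeta(t,\cdot)$ on $[x_{j-1}',x_j']$, and $x_j'$ minimizes it on $[x_j,x_{j+1}]$.

None of the points $x_j,x_j'$, $1\leqslant j\leqslant n$, lies in $\Lambda_t$. If $x_j\in\Lambda_t$, then $\zeta\leqslant0$ on $[x_j,x_j']$. If $x_j'\in\Lambda_t$, then $\zeta\geqslant0$ on $[x_j,x_j']$. In either case $\theta=t$ on this interval, which contradicts $\zeta(t,x_j)>\zeta(t,x_j')$. Furthermore $x_1\neq x_-$ and $x_n'\neq x_+$, because $\zeta_x>0$ on a side that lies in $\Omega$.

So all these points are interior local extrema in $\Omega$. By (\ref{zeta}), $\zeta_t\leqslant0$ at $x_j$ and $\zeta_t\geqslant0$ at $x_j'$. Using the same points at time $t-\epsilon$, we get $F_n(t-\epsilon)\geqslant F_n(t)-o(\epsilon)$. Thus the upper left Dini derivative of $F_n$ is nonpositive on $\{F_n>0\}$, and $F_n$ is nonincreasing on each component of this set. Such a component cannot have a left endpoint in $J$, which proves the lemma.
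\end{proof}

\begin{lemma}\label{finite}
$\nu(t)<\infty$ for every $t\in J$.
\end{lemma}
\begin{proof}
By Lemmas \ref{null} and \ref{mono} it suffices to consider a time $t$ at which the window contains no point of $\Sigma$. By (\ref{Pbd}), the set $\{x\in\Omega_t\cap[x_-,x_+]:P(t,x)\leqslant0\}$ is then a compact subset of $\Omega_t\cap(x_-,x_+)$. It is therefore covered by finitely many compact intervals in $\Omega_t$ with positive endpoints. For times near $t$ these intervals remain in $\Omega$ and their endpoints remain positive.

Angenent's theorem \cite{An88} states that a solution of a linear homogeneous uniformly parabolic equation with smooth coefficients on a closed rectangle, which does not vanish on the lateral sides, has finitely many zeros at each time after the initial one. We apply it to (\ref{Peq}) on each of these intervals.
\end{proof}

\begin{lemma}\label{neg}
Let $z_*=(t_*,x_*)\in\Sigma$, and suppose that some neighborhood of $z_*$ contains no point of $\Sigma$ with $t<t_*$. Then $z_*$ is a limit of negative points with $t<t_*$.
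\end{lemma}
\begin{proof}
Suppose not. Then there is a rectangle $R=[t_1,t_*)\times[x_*-\delta,x_*+\delta]$, disjoint from $\Sigma$, with $P\geqslant0$ in $R\cap\Omega$. By Lemma \ref{blow} we may assume that $(t,x_*)\in\Omega$ for $t_1\leqslant t<t_*$.

The interior of $R$ contains a positive point. Otherwise it lies in $\Omega$, by Lemma \ref{between}, and $\zeta_x=0$ there. Then $\zeta(t_*,\cdot)$ is constant, hence zero, on $[x_*-\delta,x_*+\delta]$. So $u(t_*,\cdot)=0$ on this interval, and $\Gamma$ contains a horizontal segment, which was excluded. After increasing $t_1$ we may thus assume that there is a positive point $(t_1,x_1)$ with $|x_1-x_*|<\delta$.

Let $\psi$ solve $\psi_t=\psi_{xx}+\hat\beta\psi_x$ in all of $\overline R$, with zero lateral data. We take its initial datum smooth, nonnegative, not identically zero, supported in $\Omega_{t_1}$ near $x_1$, at most $P(t_1,\cdot)$, and smaller than $\min_{\overline R}w$. Then $\psi<w$ in $\overline R$, and $\psi(z_*)>0$ by the strong maximum principle.

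We claim that $P\geqslant\psi$ in $R\cap\Omega$. If not, then for some $\epsilon>0$ and $t_2<t_*$ the function $v=P-\psi+\epsilon(t-t_1)$ has a negative infimum over $R\cap\Omega\cap\{t\leqslant t_2\}$. Let $z$ be a limit point of a minimizing sequence. By the choice of $\psi$ and since $P\geqslant0$, the point $z$ is not on the parabolic boundary of $R$. It is not in $\Omega$, because there
\begin{equation}\label{strict}
v_t-v_{xx}-\hat\beta v_x=\epsilon>0.
\end{equation}
So $z\in\Gamma$. If $m(z)=0$, then (\ref{Pbd}) gives $\liminf v\geqslant w(z)-\psi(z)>0$ at $z$, which is impossible. Hence $0<m(z)<1$. By Proposition \ref{good}, $z$ is the center of the top of a cylinder contained in $\Omega$. By interior regularity $u$, and then $\beta,\phi_0,\phi_1$ and $P$, extend smoothly from this cylinder up to its top near $z$. By (\ref{Pbd}) the extension of $v$ attains the infimum at $z$. There $v_t\leqslant0$, $v_x=0$ and $v_{xx}\geqslant0$, which again contradicts (\ref{strict}). The claim is proved.

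By (\ref{Pbd}), however, $P(t,x_*)\to0<\psi(z_*)$ as $t\uparrow t_*$. This contradiction proves the lemma.
\end{proof}

\begin{theorem}\label{discrete}
Let $u$ solve (\ref{op}) in an open rectangle, with $q,f$ state-analytic, and suppose that $\Gamma$ contains no horizontal segment. Then every point of $\Gamma$ has a rectangular neighborhood which contains finitely many points of $\Sigma$, and in which the number of components of $\Lambda_t$ is bounded.
\end{theorem}
\begin{proof}
Take a window around the point. By Lemmas \ref{mono} and \ref{finite} we can shorten $J$ so that $\nu$ is bounded. Let $\mathcal{T}$ be the set of times at which the window meets $\Sigma$. It is closed in $J$, and it has empty interior by Lemma \ref{null}.

Suppose that $t_*\in\mathcal{T}$ is isolated from the left in $\mathcal{T}$, and let $(t_*,x_*)\in\Sigma$ be in the window. We claim that
\begin{equation}\label{drop}
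\nu(t)\geqslant\nu(t_*)+1\quad\text{for }t\in J,\ t<t_*.
\end{equation}
At time $t_*$ choose $\nu(t_*)$ negative points separated by positive points. By Lemma \ref{between} we can also choose a positive point between $x_*$ and the nearest of these negative points on each side, where there is one. All these points keep their signs at nearby times. Lemma \ref{neg} provides a further negative point, arbitrarily close to $x_*$, at times $t_k\uparrow t_*$. So $\nu(t_k)\geqslant\nu(t_*)+1$, and (\ref{drop}) follows from Lemma \ref{mono}.

Now let $\nu$ be constant on an open interval $J'$. If $J'$ contained a time of $\mathcal{T}$, we could choose an earlier time in $J'\setminus\mathcal{T}$. The first time of $\mathcal{T}$ after it would be isolated from the left, contrary to (\ref{drop}). Hence $\mathcal{T}$ is contained in the set of jumps of $\nu$, which is finite.

Let $t_*\in\mathcal{T}$, and suppose that the window contains $n$ points of $\Sigma$ at this time. Surround them by disjoint smaller windows. By (\ref{drop}), applied in each of these, each contains a negative point at every time $t<t_*$ close to $t_*$. Between two such points lies a side of a window, and therefore, by Lemma \ref{between} if necessary, a positive point. So $n\leqslant\sup\nu$, and the window contains finitely many points of $\Sigma$.

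Finally, between two components of $\Lambda_t\cap[x_-,x_+]$ there is an interval of $\Omega_t$ with both ends in $\Lambda_t$. The function $\zeta$ vanishes at its ends but not identically, so the interval contains a negative point. By Lemma \ref{between} the number of components is at most $\nu(t)+1$.
\end{proof}

We now return to the game and to the original direction of time.

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{kpos} the reduction to (\ref{op}) is available near every point of $E_i$. Since $u_i$ and $\partial_xu_i$ vanish on $E_i$, the number $m$ equals the upper limit of $(\partial_tu_i)^+/\kappa_i$, and so it does not depend on the reduction. This defines $\Sigma\subset\Gamma_1\cup\Gamma_2$. The set $F$ of Proposition \ref{horiz} does not depend on the reduction either.

Suppose that $\Gamma_i$ contains a horizontal segment at time $t_0$. Then $F$ is nonempty and open. Every point of its closure lies in the section of $E_i$, so Proposition \ref{horiz} applies near it, and $F$ is closed. Thus $F=\R$. By Lemma \ref{kpos} we get $\kappa_i(t_0,\cdot)>0$ everywhere, contrary to Assumption \ref{A2}. So Theorem \ref{discrete} applies near every point of $\Gamma_i$, and $\Sigma$ has no accumulation point in $\mathcal{O}$.

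Statement 1 is Proposition \ref{good}. Statement 2 follows from Theorem \ref{discrete} by compactness.

At a free boundary point with $m=0$, both first derivatives of $u_i$ tend to zero, by Lemma \ref{blow}. So for statement 3 it is enough to show that the points with $0<m<1$ are countable. By Proposition \ref{good}, each of them is the only point of $E_i$ in a half disc of some radius $1/n$ centered at it, on the side of maturity and including the diameter. For fixed $n$ such points are at distance at least $1/n$ from each other.

For statement 4, let $t_0\in[0,T']$ be a time at which $\Sigma$ does not meet $[-L-1,L+1]$. This excludes finitely many times. By statement 1, the points $(t_0,x)$ with $-L-1\leqslant x<\tilde a(t_0)$ are interior to $E_1$, and $(t_0,\tilde a(t_0))$ is regular. So for $t$ near $t_0$, $\tilde a(t)$ coincides with the smooth curve through this point. The same holds for $\tilde b$.
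\end{proof}

\begin{remark}
Propositions \ref{good} and \ref{horiz} and Theorem \ref{discrete} are local and involve one obstacle. They therefore apply also to an optimal stopping problem, in any region where the diffusion is nondegenerate, the data are state-analytic and the rate of loss by waiting is positive.
\end{remark}

\begin{remark}\label{sharp}
Two solutions of (\ref{op}) with $q=0$ show the limits of the local result. Let $\phi\geqslant0$ be a smooth function, small in $C^2$, whose zero set is a Cantor set.

For $f=1+\phi''(x)$, take $u=\phi(x)-t$ when $t\leqslant0$, and continue it by solving the obstacle problem. Every point of $\{0\}\times\{\phi=0\}$ is exceptional, and is neither regular nor a pinch point. So analyticity in the state cannot be replaced by $C^\infty$ smoothness.

For the state-analytic function $f=1-\phi'(t)$, take $u=\frac12x^2+\phi(t)$. Its pinch points form a Cantor set. So pinch points cannot be included in the discrete set.
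\end{remark}

\section{Time Inhomogeneous Singular Control}\label{control}

Consider the controlled process
\[
dX_t=\mu(t,X_t)dt+\sigma(t,X_t)dB_t+dA^{(1)}_t-dA^{(2)}_t,\qquad X_{s-}=x.
\]
A policy $\mathcal{S}=(A^{(1)},A^{(2)})$ is the minimal decomposition of a right continuous adapted process of bounded variation. It is admissible if its total variation is integrable and $\sup_t|X_t|$ has moments of all orders. Its cost is
\[
k_{\mathcal{S}}(s,x)=E_{(s,x)}\Big\{\int_s^TH(t,X_t)dt+\int_{[s,T]}f_1\circ dA^{(1)}_t+\int_{[s,T]}f_2\circ dA^{(2)}_t+G(X_T)\Big\}.
\]
The symbol $\circ$ means that a jump at time $t$ is charged the integral of $f_i(t,\cdot)$ over the interval that it crosses. Let $W=\inf_{\mathcal{S}}k_{\mathcal{S}}$ and $\mathcal{A}=\partial_t+\frac12\sigma^2\partial_{xx}+\mu\partial_x$. We take $\mu$ and $H$ continuous. The associated game has the data
\begin{equation}\label{data}
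b=\mu+\sigma\sigma_x,\qquad r=-\mu_x,\qquad h=H_x,\qquad g=G'.
\end{equation}
As in \cite{Yang14}, we consider the case where its continuation region is a band. The verification argument below is the usual one. The point is that no regularity of the barriers has to be assumed.

\begin{theorem}\label{sc}
Let the game with the data (\ref{data}) satisfy Assumptions \ref{A1} and \ref{A2}, and let $\inf f_1>0$, $\inf f_2>0$. Suppose that for $0\leqslant t<T$ we have $E_1=\{x\leqslant\tilde a(t)\}$ and $E_2=\{x\geqslant\tilde b(t)\}$ with bounded functions $\tilde a,\tilde b$. Then $\tilde a,\tilde b$ are continuous on $[0,T)$, and $C^\infty$ outside finitely many times in each $[0,T']$, $T'<T$. The value function belongs to $C^{1,2}([0,T)\times\R)\cap C([0,T]\times\R)$ and satisfies
\[
W_x=V,\qquad\min\{\mathcal{A}W+H,\ W_x+f_1,\ f_2-W_x\}=0,\qquad W(T,\cdot)=G.
\]
Reflection between $\tilde a$ and $\tilde b$, after an initial jump to the band if necessary, is optimal.
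\end{theorem}
\begin{proof}
Since $E_1$ is closed, $\tilde a$ is upper semicontinuous. If $\liminf_{t\to t_0}\tilde a(t)<\tilde a(t_0)$, then $\Gamma_1$ contains a horizontal segment, which Theorem \ref{main} excludes. The same applies to $\tilde b$. The smoothness is statement 4 of that theorem.

The function
\[
\Pi(t,x)=\int_{x\wedge\tilde a(t)}^{\tilde a(t)}\kappa_1(t,y)dy+\int_{\tilde b(t)}^{x\vee\tilde b(t)}\kappa_2(t,y)dy
\]
is continuous, vanishes on the closed band, and is nonnegative by Lemma \ref{kpos}. Moreover $\Pi_x=\mathcal{L}V+h$ a.e. Put $\Delta=\frac12\sigma^2V_x+\mu V+H-\Pi$. This function is continuous for $t<T$, and (\ref{data}) gives $V_t=-\Delta_x$ a.e. Since $\mathcal{L}V$ is locally bounded up to $t=T$, interior estimates give $|V_x(t,0)|\leqslant C(T-t)^{-1/2}$. So $\Delta(\cdot,0)$ is integrable, and we can define
\[
\hat W(t,x)=G(0)+\int_0^xV(t,y)dy+\int_t^T\Delta(t',0)dt'.
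\]
Then $\hat W_x=V$ and $\hat W_t=-\Delta$. Hence $\hat W$ has the stated regularity, $\hat W(T,\cdot)=G$ and $\mathcal{A}\hat W+H=\Pi$. In particular it solves the HJB equation.

For an admissible policy and $T'<T$, Ito's formula and the inequalities $\Pi\geqslant0$, $-f_1\leqslant V\leqslant f_2$ give
\begin{equation}\label{ver}
\hat W(s,x)\leqslant E_{(s,x)}\Big\{\int_s^{T'}H(t,X_t)dt+\sum_{i=1}^2\int_{[s,T']}f_i\circ dA^{(i)}_t+\hat W(T',X_{T'})\Big\}.
\end{equation}
Let $T'\uparrow T$. Since $G(X_{T-})$ is at most $G(X_T)$ plus the cost of the jump at $T$, we obtain $\hat W\leqslant k_{\mathcal{S}}$.

On $[s,T']$ the barriers are continuous and separated. The corresponding Skorokhod map has regulators of bounded variation, and its explicit formula shows that it is Lipschitz in the supremum norm \cite{BKR09}. So the reflected diffusion exists on $[s,T)$, by Picard iteration. It is bounded, and for it (\ref{ver}) is an equality. As $\inf f_i>0$, this equality bounds the expected total variation uniformly in $T'$. The policy therefore extends continuously to $T$, is admissible, and has cost $\hat W(s,x)$.
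\end{proof}

Our last result shows that the exceptional times cannot be removed. Related singularities of the supercooled Stefan problem were constructed by Herrero and Vel\'azquez \cite{HV96}. We use a shooting argument.

\begin{theorem}\label{example}
Let $\mu=0$, $\sigma=\sqrt2$, $H=x^2/2$ and $f_1=f_2=1$. There are a horizon $T$ and an odd $C^{1,1}$ function $g=G'$ with $|g|\leqslant1$ such that all the hypotheses of Theorem \ref{sc} hold, but $\tilde a$ is not $\frac12$-H\"older continuous at some time in $(0,T)$. In particular it is not $C^1$.
\end{theorem}
\begin{proof}
Here $\kappa_1=-x$ and $\kappa_2=x$. The data do not depend on time, so we let $t\in(0,\infty)$ be the time to maturity. If $g$ is odd, so is $V$. By Lemma \ref{kpos} the function $u=V+1$ then solves
\[
u_t-u_{xx}=-|x|1_{(u>0)}\quad(x<0),\qquad u(t,0)=1,\qquad u(0,\cdot)=\varphi:=g+1.
\]
Let $A=-100$. For small $\delta>0$ and $\eta>0$ choose $C^{1,1}$ functions $\varphi_0,\varphi_1:(-\infty,0]\to[0,1]$ with the following properties.
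\begin{itemize}
\item Both vanish on $(-\infty,A]$, are smooth and positive on $(A,0]$, are affine on $[-50,0]$, and equal $1$ at $0$.
\item Both satisfy $\varphi''\leqslant|x|$, with equality on $(A,A+2\delta)$. They coincide outside a compact interval $I_0\subset(A+2\delta,0)$, on which the inequality is strict.
\item $\varphi_0$ is nondecreasing, $\varphi_1(-80)=\frac12$, and $\varphi_1=\eta$ on $[-71,-69]$.
\end{itemize}
This can be done with $|\varphi_j''|$ bounded independently of $\eta$. For $0\leqslant\lambda\leqslant1$ let $u^\lambda$ be the solution with datum $\varphi_\lambda=(1-\lambda)\varphi_0+\lambda\varphi_1$. By comparison, $u^\lambda$ depends continuously on $\lambda$ in the supremum norm. It is nonincreasing in $t$, because $\varphi_\lambda$ is a supersolution. Comparison with $(1+x)^2$ shows that $u^\lambda>0$ for $-1<x\leqslant0$.

The function $\varphi_\lambda-u^\lambda$ vanishes at $t=0$ and at $x=0$, and $(\partial_t-\partial_{xx})(\varphi_\lambda-u^\lambda)\leqslant C1_{[A+2\delta,0]}$. The nonnegative differences $u^\lambda(t,x)-u^\lambda(t+\epsilon,x)$ are subcaloric, as in Lemma \ref{bounded}, and vanish at $x=0$. It follows that $v^\lambda=-u^\lambda_t$ is subcaloric and
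\begin{equation}\label{vb}
0\leqslant v^\lambda(t,x)\leqslant\frac C{\sqrt{4\pi t}}\int_{A+2\delta}^0e^{-(x-y)^2/4t}dy,
\end{equation}
with $C$ independent of $\lambda$ and $\eta$.

Let $\mathcal{B}$ be the set of $\lambda$ such that the zero set of $u^\lambda(t,\cdot)$ is a half line for every $t>0$. When $g$ is nondecreasing, so is $V(t,\cdot)$, by the definition of the game. Hence $0\in\mathcal{B}$. Comparison with the supersolution $(\eta-t)^++(x+70)^2$ on $[-71,-69]$ gives $u^1(\eta,-70)=0$, while $u^1(\eta,-80)\geqslant\frac12-C\eta$. We fix $\eta$ so small that this implies $1\notin\mathcal{B}$.

The set $\mathcal{B}$ is closed. Indeed, let $u^\lambda(t,x_1)>0=u^\lambda(t,x_2)$ with $x_1<x_2$, and choose $\epsilon>0$ such that $u^\lambda(t+\epsilon,x_1)>0$. On $I_0$ we have $u^\lambda(\epsilon,\cdot)<\varphi_\lambda$, since $u^\lambda_t<0$ there at $t=0$. So for $\lambda'$ near $\lambda$ we have $u^{\lambda'}(\epsilon,\cdot)\leqslant\varphi_\lambda$ everywhere. By comparison $u^{\lambda'}(t+\epsilon,x_2)=0$, while $u^{\lambda'}(t+\epsilon,x_1)>0$ by continuity. Thus $\lambda'\notin\mathcal{B}$.

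Let $\lambda_*=\max\mathcal{B}<1$, and let $\tilde a(t)\in[A,-1]$ be the free boundary of $u^{\lambda_*}$. Suppose that it has no exceptional point. Then all its points are regular, and $v^{\lambda_*}$ is continuous for $t>0$ and vanishes for $x\leqslant\tilde a(t)$. We show that every $\lambda$ near $\lambda_*$ belongs to $\mathcal{B}$, which is a contradiction.

For this it suffices to find, for each $t$, a number $c\leqslant-1$ such that $u^\lambda(t,\cdot)>0$ on $(c,0]$, and $v^\lambda(t,x)<1$ whenever $x\leqslant c$ and $u^\lambda(t,x)>0$. Indeed, $u^\lambda_{xx}=|x|-v^\lambda$ where $u^\lambda>0$, so $u^\lambda(t,\cdot)$ is then convex on $(-\infty,c]$. By (\ref{vb}) there are $0<t_1<t_2$, independent of $\lambda$, such that $c=A+\delta$ works for $t\leqslant t_1$ and $c=-1$ works for $t\geqslant t_2$. For $t_1\leqslant t\leqslant t_2$ take $c(t)=\min\{\tilde a(t)+\epsilon,-1\}$, with $\epsilon$ so small that $v^{\lambda_*}\leqslant\frac12$ near the compact set $\{t_1\leqslant t\leqslant t_2,\ A\leqslant x\leqslant c(t)\}$. The positivity of $u^\lambda$ on $(c(t),0]$ follows from uniform convergence as $\lambda\to\lambda_*$. The functions $v^\lambda$ are uniformly bounded and converge weakly to $v^{\lambda_*}$. The mean value inequality for subcaloric functions then gives $v^\lambda<1$ on this compact set for $\lambda$ near $\lambda_*$.

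Hence $u^{\lambda_*}$ has an exceptional point $(t_*,\tilde a(t_*))$ with $t_*>0$. By Lemma \ref{blow},
\[
\lim_{t\uparrow t_*}\frac{|\tilde a(t)-\tilde a(t_*)|}{\sqrt{t_*-t}}=\infty.
\]
Take any $T>t_*$, and let $g$ be the odd extension of $\varphi_{\lambda_*}-1$.
\end{proof}

\section*{Concluding Remarks}

For state-analytic data satisfying Assumptions \ref{A1} and \ref{A2}, the question left open in \cite{Yang14} has the following answer. The outer free boundaries need not be $C^1$. Whatever the terminal payoff, however, they are $C^\infty$ except at times that can accumulate only at maturity, as long as they stay bounded. When the continuation region is a bounded band, the exceptional times do not affect the classical solvability of the HJB equation.

Two questions are not settled here. The first is whether a stopping interval can open and close infinitely often in a compact time interval before maturity when the data of the game are analytic in time as well. The second concerns the control problem when the continuation region of the game is not a band. The identity $W_x=V$ can then no longer be expected, and our theorems do not describe the boundaries from which the optimal policy jumps.

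\begin{thebibliography}{99}

\bibitem{An88} S. Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988), 79--96.

\bibitem{BL82} A. Bensoussan and J.-L. Lions, \emph{Applications of Variational Inequalities in Stochastic Control}, North-Holland, 1982.

\bibitem{BDM06} A. Blanchet, J. Dolbeault and R. Monneau, On the continuity of the time derivative of the solution to the parabolic obstacle problem with variable coefficients, \emph{J. Math. Pures Appl.} 85 (2006), 371--414. See also arXiv:math/0410330.

\bibitem{BKR09} K. Burdzy, W. Kang and K. Ramanan, The Skorokhod problem in a time-dependent interval, \emph{Stochastic Process. Appl.} 119 (2009), 428--452.

\bibitem{CPS04} L. Caffarelli, A. Petrosyan and H. Shahgholian, Regularity of a free boundary in parabolic potential theory, \emph{J. Amer. Math. Soc.} 17 (2004), 827--869.

\bibitem{DY09} M. Dai and F. Yi, Finite-horizon optimal investment with transaction costs: a parabolic double obstacle problem, \emph{J. Differential Equations} 246 (2009), 1445--1469.

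\bibitem{DL24} T. De Angelis and D. Lamberton, A probabilistic approach to continuous differentiability of optimal stopping boundaries, arXiv:2405.16636.

\bibitem{DS19} T. De Angelis and G. Stabile, On Lipschitz continuous optimal stopping boundaries, \emph{SIAM J. Control Optim.} 57 (2019), 402--436.

\bibitem{DNS22} F. Delarue, S. Nadtochiy and M. Shkolnikov, Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness, \emph{Probab. Math. Phys.} 3 (2022), 171--213.

\bibitem{ELT22} S. Ervedoza, K. Le Balc'h and M. Tucsnak, Reachability results for perturbed heat equations, \emph{J. Funct. Anal.} 283 (2022).

\bibitem{FRS24} A. Figalli, X. Ros-Oton and J. Serra, The singular set in the Stefan problem, \emph{J. Amer. Math. Soc.} 37 (2024), 305--389.

\bibitem{Fr75} A. Friedman, Parabolic variational inequalities in one space dimension and smoothness of the free boundary, \emph{J. Funct. Anal.} 18 (1975), 151--176.

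\bibitem{Fr76} A. Friedman, \emph{Stochastic Differential Equations and Applications}, Vol. 2, Academic Press, 1976.

\bibitem{FT02} M. Fukushima and M. Taksar, Dynkin games via Dirichlet forms and singular control of one-dimensional diffusions, \emph{SIAM J. Control Optim.} 41 (2002), 682--699.

\bibitem{HJO26} G. Ha, J. Jeon and J. Ok, Finite-horizon optimal consumption and investment with time-varying job-switching costs, arXiv:2603.08050.

\bibitem{HV96} M. A. Herrero and J. J. L. Vel\'azquez, Singularity formation in the one-dimensional supercooled Stefan problem, \emph{European J. Appl. Math.} 7 (1996), 119--150.

\bibitem{KS84} I. Karatzas and S. E. Shreve, Connections between optimal stopping and singular stochastic control I. Monotone follower problems, \emph{SIAM J. Control Optim.} 22 (1984), 856--877.

\bibitem{Li96} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.

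\bibitem{LM15} E. Lindgren and R. Monneau, Pointwise regularity of the free boundary for the parabolic obstacle problem, \emph{Calc. Var. Partial Differential Equations} 54 (2015), 299--347.

\bibitem{MRR16} P. Martin, L. Rosier and P. Rouchon, On the reachable states for the boundary control of the heat equation, \emph{Appl. Math. Res. Express} (2016), 181--216.

\bibitem{MR26} A. Mart\'inez and X. Ros-Oton, Dimension of the singular set in the parabolic obstacle problem, arXiv:2603.06352.

\bibitem{Ma82} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 29 (1982), 401--441.

\bibitem{Mu25} S. Munoz, Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem, arXiv:2506.18741.

\bibitem{Po96} C.-C. Poon, Unique continuation for parabolic equations, \emph{Comm. Partial Differential Equations} 21 (1996), 521--539.

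\bibitem{Sc76} D. G. Schaeffer, A new proof of the infinite differentiability of the free boundary in the Stefan problem, \emph{J. Differential Equations} 20 (1976), 266--269.

\bibitem{St11} {\L}. Stettner, Penalty method for finite horizon stopping problems, \emph{SIAM J. Control Optim.} 49 (2011), 1078--1099.

\bibitem{Yang14} Y. Yang, Finite horizon time inhomogeneous singular control problem of one-dimensional diffusion via Dynkin game, arXiv preprint, October 2014.

\end{thebibliography}

\end{document}
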